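# On strong convergence of mean value iterations for nonexpansive mappings of compact convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mann's mean value iteration is governed by a triangular stochastic matrix $A$ whose columns tend to zero. Among such matrices with distinct rows, we determine those for which the iteration converges for all nonexpansive self-mappings of compact convex sets. It does so in every smooth Banach space if and only if every column of $(I-zA)^{-1}$ converges whenever $|z|=1$. It does so in every Banach space if and only if, in addition, the limit row $h$ of $(I-A)^{-1}$ satisfies $hA=h$. If the columns converge but $hA\ne h$, the iteration always converges in a given space exactly when that space is smooth, and we identify the limit. Compactness cannot be omitted: one matrix that works on all compact convex sets fails to give even weak convergence on a Hilbert ball. Applications on compact convex sets include equilibrium problems and a nonlinear renewal theorem.

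**MSC:** 47H09; 47J25; 47J26; 60J10

**Keywords:** Mann iteration; nonexpansive mapping; smooth Banach space; viscosity method; Markov chain

## 1 Introduction and preliminaries

Many algorithms for fixed point and equilibrium problems are built from nested convex combinations. The viscosity algorithm of Song [1] is a typical example. Such schemes are usually analyzed one at a time, under sufficient conditions on their weights. For a single mapping and a viscosity term equal to the starting point, they are instances of the general iteration that Mann [2] introduced on compact convex subsets of Banach spaces. The underlying question is therefore which arrays of weights force convergence.

Two families have been studied in depth. For $x_{n+1}=(1-\lambda_n)x_n+\lambda_nTx_n$, Krasnosel'skii's theorem [3] was extended to arbitrary norms by Ishikawa [4] and by Edelstein and O'Brien [5]; see also [6]. For Halpern's iteration [7], sufficient conditions are given in [8, 9], and the problem of finding exact conditions, raised by Reich, is discussed in [10]. For general weights, the closest earlier results are the sufficient conditions in Hilbert spaces of [11, 12], the residual bounds in normed spaces of [13], and the linear theory of [14].

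We answer the question for nonexpansive mappings in Mann's original, compact setting. To our knowledge, no necessary and sufficient condition for general weights has been published. The classification is Corollary 2.4. Theorem 2.5 shows that it fails without compactness, and we do not classify the noncompact case.

Throughout, $X$ is a real Banach space. Unless stated otherwise, $C\subset X$ is a nonempty compact convex set of diameter $D$, and $T:C\to C$ is nonexpansive, with fixed point set $F(T)$. A *Mann matrix* is a nonnegative matrix $A=(a_{nk})_{n,k\ge0}$ such that

$$a_{nk}=0\ \ (k\ge n),\qquad \sum_k a_{nk}=1\ \ (n\ge1),\qquad \lim_{n\to\infty}a_{nk}=0\ \ (k\ge0).$$

Given $y_0\in C$, it generates

$$x_n=\sum_{k<n}a_{nk}y_k,\qquad y_n=Tx_n,\qquad n\ge1.\tag{1.1}$$

The condition on the columns is no restriction, since it is necessary for $x_n\to0$ when $Tx=x/2$ on $[0,1]$ and $y_0=1$. It also ensures that a limit of $\{x_n\}$ is a fixed point.

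We call $A$ *convergent in $X$* if $\{x_n\}$ converges in norm for all $C\subset X$, $T$ and $y_0$. In the positive results we allow errors, replacing $y_n=Tx_n$ by

$$y_n\in C,\qquad \sum_{n\ge1}\|y_n-Tx_n\|<\infty.\tag{1.2}$$

**Definition 1.1** Let $h_{nk}(z)=\sum_{t\ge0}z^t(A^t)_{nk}$ be the entries of $(I-zA)^{-1}$. Each of these sums is finite. The matrix $A$ is *admissible* if $\lim_n h_{nk}(z)$ exists for every $k\ge0$ and every complex $z$ with $|z|=1$. In that case put

$$h_k=\lim_{n\to\infty}h_{nk}(1),\qquad \mu_k=h_k-\sum_{l>k}h_la_{lk}.$$

Thus $\mu=h-hA$. An admissible matrix is *anchored* if $\mu\ne0$.

As in [6, 13], we give the weights a probabilistic meaning. Let $K_0>K_1>\cdots$ be the Markov chain with transition probabilities $a_{nk}$, run until it reaches $0$. Let $(\mathcal F_t)$ be its filtration, let $\mathbb P_n$ and $\mathbb E_n$ refer to $K_0=n$, and put $\tau_m=\min\{t:K_t\le m\}$. Then $h_{nk}(1)$ is the probability of visiting $k$ from $n$, and $|h_{nk}(z)|\le1$ for $|z|=1$.

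**Lemma 1.2** *Let $A$ be admissible. Then:*

1. *as $n\to\infty$, the law of $K_{\tau_m}$ under $\mathbb P_n$ tends to a probability vector $\mu^m$ on $\{0,\dots,m\}$, and $\mu^m_j\downarrow\mu_j$ as $m\to\infty$;*
2. *$\mathbb E_n[z^{\tau_m};K_{\tau_m}=j]\to0$ whenever $|z|=1$ and $z\ne1$;*
3. *either $\mu=0$ or $\mu$ is a probability vector.*

*Proof* A visit to $j\le m$ is either the first entrance into $\{0,\dots,m\}$ or comes from a state in $(j,m]$. Hence, for $n>m$,

$$\mathbb E_n[z^{\tau_m};K_{\tau_m}=j]=h_{nj}(z)-z\sum_{j<l\le m}h_{nl}(z)a_{lj}.$$

Taking $z=1$ gives (1). For $n>k$ we have $h_{nk}(z)=z\sum_l a_{nl}h_{lk}(z)$. Since $A$ preserves limits of sequences, $\ell=\lim_nh_{nk}(z)$ satisfies $\ell=z\ell$. This gives (2).

For (3), put $c=\sum_j\mu_j$. The Markov property gives

$$\mu^m_j=\sum_{l\le M}\mu^M_l\,\mathbb P_l(K_{\tau_m}=j),\qquad j\le m\le M.$$

As $M\to\infty$, the nonnegative vector $(\mu^M_l-\mu_l)_{l\le M}$ tends to zero coordinatewise, and its mass tends to $1-c$. By (1),

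$$\mu^m_j=\sum_l\mu_l\,\mathbb P_l(K_{\tau_m}=j)+(1-c)\mu^m_j .$$

Letting $m\to\infty$ yields $c\mu_j=\mu_j$. □

Next, put $R=\bigcap_{t\ge0}T^t(C)$. By compactness, $R$ is nonempty and $T(R)=R$. A nonexpansive surjection of a compact metric space is an isometry [15], so $U=T|_R$ is an isometry of $R$. This use of limit sets is classical; see [16].

Let $G$ be the closure of $\{U^t:t\in\mathbb Z\}$ in the isometry group of $R$. It is a compact abelian group, with Haar probability measure $d\gamma$. Every nontrivial character $\chi$ of $G$ has $\chi(U)\ne1$. Lemma 1.2 and Weyl's criterion therefore show that, for admissible $A$ and fixed $m$,

$$(K_{\tau_m},U^{\tau_m})\ \text{converges in law to}\ \mu^m\otimes d\gamma\quad\text{as }n\to\infty.\tag{1.3}$$

**Lemma 1.3** *Suppose that $y_0,\dots,y_{m_0}\in C$ are arbitrary and that $y_n=Tx_n$ for $n>m_0$. Then*

$$\lim_{N\to\infty}\ \sup_{k>m_0}\ \frac1N\sum_{t<N}\mathbb E_k\big[\operatorname{dist}(x_{K_t},R);\,t<\tau_{m_0}\big]=0.$$

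*Proof* Write $\tau=\tau_{m_0}$. Take any $N_i\to\infty$ and $k_i>m_0$, and define measures on $C\times C$ by

$$\Gamma_i=\frac1{N_i}\sum_{t<N_i}\mathbb P_{k_i}\big((x_{K_t},x_{K_{t+1}})\in\cdot\,,\ t+1<\tau\big).$$

The two marginals of $\Gamma_i$ differ by at most $2/N_i$ in variation. On $\{t<\tau\}$ we have $x_{K_t}=\mathbb E[y_{K_{t+1}}\mid\mathcal F_t]$, and the event $t+1=\tau$ occurs only once along a path. Hence, for continuous $\phi:C\to\mathbb R$,

$$\Big\|\int\phi(x)(x-Tx')\,d\Gamma_i(x,x')\Big\|\le \frac{D\|\phi\|_\infty}{N_i}.$$

It suffices to prove that every weak cluster point $\Gamma$ of $\{\Gamma_i\}$ has its first marginal carried by $R$. We may assume that $\Gamma\ne0$ and normalize it.

Let $(\xi,\eta)$ and $(\xi',\eta')$ be independent with law $\Gamma$. Then $\xi$ and $\eta$ have the same law, and $\xi=\mathbb E[T\eta\mid\xi]$. So $D_0=\|\xi-\xi'\|$ and $D_1=\|\eta-\eta'\|$ have the same law, and $D_0\le\mathbb E[D_1\mid\xi,\xi']$. It follows that

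$$\mathbb E(D_1-D_0)^2=2\mathbb ED_0^2-2\mathbb ED_0D_1\le0 .$$

By continuity, $\|x-\tilde x\|=\|x'-\tilde x'\|$ for any two points $(x,x')$ and $(\tilde x,\tilde x')$ of $\operatorname{supp}\Gamma$. Thus $\operatorname{supp}\Gamma$ is the graph of an isometry $V$ from the support $\Sigma$ of the common marginal onto itself. The identity $\xi=\mathbb E[T\eta\mid\xi]$ now says that $TV=I$ on $\Sigma$. Hence $T\Sigma=\Sigma$, and $\Sigma\subset R$. □

If $X$ is smooth, its normalized duality mapping $J$ is single-valued and norm-to-weak* continuous, and

$$\|x\|^2+2\langle y,Jx\rangle\le\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle.\tag{1.4}$$

The next lemma is the Banach limit argument of [9], written for invariant measures.

**Lemma 1.4** *Let $X$ be smooth and $u\in C$. There is a unique $q=Qu\in F(T)$ such that $\langle u-q,J(p-q)\rangle\le0$ for all $p\in F(T)$. The mapping $Q$ is nonexpansive, and*

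$$\int\langle u-q,J(\xi-q)\rangle\,d\pi(\xi)\le0$$

*for every $T$-invariant probability measure $\pi$ on $C$.*

*Proof* For $0<s<1$, let $z_s=su+(1-s)Tz_s$. Let $q$ be a cluster point of $z_s$ as $s\to0$; then $q\in F(T)$. Since $(1-s)(\xi-Tz_s)=(\xi-z_s)+s(u-\xi)$, inequality (1.4) gives

$$(1-s)^2\|\xi-Tz_s\|^2\ge(1-2s)\|\xi-z_s\|^2+2s\langle u-z_s,J(\xi-z_s)\rangle.$$

By invariance, $\int\|\xi-Tz_s\|^2d\pi\le\int\|\xi-z_s\|^2d\pi$. Hence $2\int\langle u-z_s,J(\xi-z_s)\rangle d\pi\le sD^2$, and we pass to the limit. Dirac measures give the inequality for $p\in F(T)$.

Adding these inequalities for two pairs $(u,q)$ and $(u',q')$ gives $\|q-q'\|^2\le\langle u-u',J(q-q')\rangle$. This proves uniqueness and nonexpansiveness. □

The mapping $Q$ is the sunny nonexpansive retraction onto $F(T)$. In a Hilbert space it is the metric projection.

## 2 Main results

We begin with a reduction. Given a sequence satisfying (1.2), keep $y_0,\dots,y_{m_0}$ and continue without errors. By induction, this changes every $x_n$ and $y_n$ by at most $\sum_{k>m_0}\|y_k-Tx_k\|$. Uniform limits of convergent sequences converge, and $Q$ is nonexpansive. In proving the two convergence statements below, we may therefore assume that $y_n=Tx_n$ for $n>m_0$.

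**Theorem 2.1** *Let $A$ be admissible with $hA=h$, and let $X$ be any Banach space. Then $A$ is convergent in $X$. Convergence to a point of $F(T)$ persists under (1.2).*

*Proof* Let $\omega$ be the set of cluster points of $\{x_n\}$. For an orbit $Z=G\zeta$ with $\zeta\in R$, put

$$d_Z(x)=\int_G\|x-\gamma\zeta\|\,d\gamma,\qquad r_Z=\max_{x\in\omega}\ \max_{\zeta'\in Z}\|x-\zeta'\|.$$

The function $d_Z$ is continuous and convex. It satisfies $d_Z(Tx)\le d_Z(x)$ on $C$, and $d_Z\le r_Z$ on $\omega$.

First, we bound $r_Z$ by an average of $d_Z$. For $\zeta'\in R$,

$$\|x_k-\zeta'\|\le\sum_la_{kl}\|y_l-\zeta'\|,\qquad \|y_l-\zeta'\|\le\|x_l-U^{-1}\zeta'\|\quad(l>m_0).\tag{2.1}$$

Iterating gives $\|x_n-\zeta'\|\le\mathbb E_n\|y_{K_{\tau_m}}-U^{1-\tau_m}\zeta'\|$ for $n>m\ge m_0$. Let $n\to\infty$, use (1.3), and maximize over $\zeta'\in Z$. We obtain

$$r_Z\le\sum_j\mu^m_j\,d_Z(y_j),\qquad m\ge m_0.\tag{2.2}$$

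Next, start the chain with law $\mu^m$ and let $m\to\infty$. Since $\mu=0$, we have $K_0\to\infty$ in probability. Since the columns of $A$ tend to zero, the same holds for $K_t$, for each fixed $t$. We may thus ignore the event that the chain reaches $\{0,\dots,m_0\}$ by time $t$. For $k>m_0$,

$$d_Z(y_k)\le d_Z(x_k)\le\sum_la_{kl}d_Z(y_l).$$

Together with (2.2), this gives $\liminf_m\mathbb E\,d_Z(x_{K_t})\ge r_Z$ for every $t$ and every $Z$.

Let $\pi_N$ be a weak cluster point, as $m\to\infty$, of the average of the laws of $x_{K_0},\dots,x_{K_{N-1}}$. Let $\pi$ be a weak cluster point of $\{\pi_N\}$. Then $\pi$ is a probability measure carried by $\omega$, and by Lemma 1.3 it is also carried by $R$. Moreover, $\int d_Z\,d\pi\ge r_Z$ for every orbit $Z$. Hence $d_Z=r_Z$ on $\operatorname{supp}\pi$.

Finally, choose $\zeta\in\operatorname{supp}\pi$ and take $Z=G\zeta$. The continuous function $\gamma\mapsto\|\zeta-\gamma\zeta\|$ is bounded by $r_Z$ and has mean $r_Z$, so it is constant. It vanishes at the identity, so $r_Z=0$. Thus $\omega=Z=\{\zeta\}$, which means that $x_n\to\zeta=T\zeta$. □

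**Theorem 2.2** *Let $A$ be admissible with $hA\ne h$. Then $A$ is convergent in $X$ if and only if $X$ is smooth. If $X$ is smooth, then, also under (1.2),*

$$x_n\to Qu,\qquad\text{where }u=\sum_{k\ge0}\mu_ky_k .$$

*Proof* Suppose first that $X$ is smooth. By Lemma 1.2, $\mu$ is a probability vector and $\mu^m\to\mu$ in $\ell^1$. For large $n$, choose $M=M(n)\in[m_0,n)$ tending to infinity so slowly that the law of $K_{\tau_M}$ under $\mathbb P_n$ tends to $\mu$ in $\ell^1$. Write $\tau=\tau_M$ and $\xi_n=x_{K_{\tau-1}}$.

*Step 1: the path oscillates a bounded number of times in a rotating frame.* For $t<\tau$, define

$$\Psi_t(\zeta)=\|x_{K_t}-U^{-t}\zeta\|,\qquad\zeta\in R.$$

These functions lie in the set $\mathcal K$ of $1$-Lipschitz functions from $R$ to $[0,D]$, which is compact in the uniform norm. Fix $\varepsilon>0$. Put $\sigma_0=0$, and let $\sigma_{i+1}$ be the first $t\in(\sigma_i,\tau)$ with $\|\Psi_t-\Psi_{\sigma_i}\|_\infty>\varepsilon$, or $\infty$ if there is none. Let $\nu$ be the number of finite $\sigma_i$.

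For fixed $\zeta$, put $S_t=\Psi_t(\zeta)$ for $t<\tau$ and $S_t=D$ for $t\ge\tau$. By (2.1), $S$ is a submartingale with values in $[0,D]$. Optional sampling gives

$$\sum_i\mathbb E_n\big(S_{\sigma_{i+1}\wedge\tau}-S_{\sigma_i\wedge\tau}\big)^2\le\sum_i\mathbb E_n\big(S^2_{\sigma_{i+1}\wedge\tau}-S^2_{\sigma_i\wedge\tau}\big)\le D^2.$$

Take an $\varepsilon/4$-net of $R$ with $r$ points. Whenever $\sigma_{i+1}$ is finite, the increment exceeds $\varepsilon/2$ in modulus at some point of the net. Therefore

$$\mathbb E_n\nu\le B_\varepsilon:=1+4rD^2/\varepsilon^2.\tag{2.3}$$

*Step 2: $\operatorname{dist}(\xi_n,R)\to0$ in probability.* Put $d_t=\operatorname{dist}(x_{K_t},R)=\min\Psi_t$ for $t<\tau$, and $d_t=0$ afterwards. By Lemma 1.3, there is $N$, independent of $n$, such that

$$\frac1N\sum_{s<N}\mathbb E_n[d_{t+s}\mid\mathcal F_t]\le\varepsilon\quad\text{for all }t.$$

Call $t$ *bad* if $d_t>4\varepsilon$. Given that $t$ is bad, with conditional probability at least $1/2$ some $s<N$ has $d_{t+s}\le2\varepsilon$. In that event, the interval $(t,t+N)$ contains $\tau$ or one of the $\sigma_i$. At most $N\nu$ values of $t$ have this property. So the expected number of bad times is at most $2NB_\varepsilon$. For fixed $j$,

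$$\mathbb P_n(\tau-1\text{ is bad},\,K_\tau=j)=\mathbb E_n\sum_{t\text{ bad}}a_{K_tj}\le2NB_\varepsilon\sup_{k>M}a_{kj}\to0.$$

Since the laws of $K_\tau$ are tight, the claim follows.

*Step 3: asymptotic independence.* Fix $j$, a character $\chi$ of $G$, and a $1$-Lipschitz function $\phi:\mathcal K\to\mathbb R$. For $m\ge j$, put

$$Y=1_{\{K_\tau=j\}}\chi(U^\tau)-\mu_j\!\int\!\chi\,d\gamma,\qquad Y_m=1_{\{K_{\tau_m}=j\}}\chi(U^{\tau_m})-\mu^m_j\!\int\!\chi\,d\gamma.$$

For fixed $m$ and large $n$, the Markov property gives, on $\{t<\tau\}$,

$$|\mathbb E_n[Y_m\mid\mathcal F_t]|\le\delta_n:=\sup_{k>M}|\mathbb E_kY_m|.$$

By (1.3), $\delta_n\to0$. The variable $\phi(\Psi_{\tau-1})$ differs by at most $\varepsilon$ from

$$\phi(\Psi_0)+\sum_{i\ge1}1_{\{\sigma_i<\tau\}}\big(\phi(\Psi_{\sigma_i})-\phi(\Psi_{\sigma_{i-1}})\big).$$

The $i$th summand is $\mathcal F_{\sigma_i}$-measurable, and $|Y_m|\le1$. Hence (2.3) yields

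$$|\mathbb E_n\phi(\Psi_{\tau-1})Y_m|\le\varepsilon+2\|\phi\|_\infty B_\varepsilon\delta_n .$$

Also, $\tau=\tau_m$ on $\{K_\tau\le m\}$, so $\mathbb E_n|Y-Y_m|\le\mathbb P_n(K_\tau>m)+\mu^m_j-\mu_j$. Let $n\to\infty$, then $\varepsilon\to0$ and $m\to\infty$. We get $\mathbb E_n\phi(\Psi_{\tau-1})Y\to0$.

Now let $(\xi,\Psi,\gamma,\iota)$ be any subsequential limit in law of the tight family $(\xi_n,\Psi_{\tau-1},U^\tau,K_\tau)$. We have just shown that $\Psi$, $\gamma$ and $\iota$ are independent, that $\gamma$ is Haar distributed, and that $\iota$ has law $\mu$. By Step 2, $\xi\in R$.

The relation $\Psi(\zeta)=\|\xi-U\gamma^{-1}\zeta\|$ passes to the limit. Thus $\Psi$ has a unique zero $\zeta_\Psi$, and $\xi=U\gamma^{-1}\zeta_\Psi$. Consequently, $\xi$ is independent of $\iota$, and its law $\pi$ is $T$-invariant.

*Step 4: convergence.* Let $q=Qu$. For $k>M$, (1.4) and convexity give

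$$\|x_k-q\|^2\le\sum_{l>M}a_{kl}\|x_l-q\|^2+2\sum_{j\le M}a_{kj}\langle y_j-q,J(x_k-q)\rangle.$$

Iterating this inequality, we find

$$\|x_n-q\|^2\le2\,\mathbb E_n\langle y_{K_\tau}-q,J(\xi_n-q)\rangle.$$

The integrand is a bounded continuous function of $(\xi_n,K_\tau)$. By Step 3, every cluster value of the right side has the form $2\int\langle u-q,J(\xi-q)\rangle d\pi$ with $\pi$ invariant. This is nonpositive by Lemma 1.4. Hence $x_n\to q$.

*Step 5: failure in every nonsmooth space.* The example is in the spirit of the oscillating examples of [17]. If $X$ is not smooth, there are a unit vector $b$ and distinct norm-one functionals $\varphi_\pm$ with $\varphi_\pm(b)=1$. These functionals are linearly independent, so there is $a$ with $\varphi_\pm(a)=\pm1$. Then $|s|+|t|\le\|sa+tb\|$ for all real $s,t$.

Let $g:\mathbb R\to\mathbb R$ be $1$-Lipschitz with $g(0)=0$. The mapping $sa+tb\mapsto(t+g(s))b$ is nonexpansive. So is its average with the identity,

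$$T(sa+tb)=\tfrac12sa+\big(t+\tfrac12g(s)\big)b.$$

Let $C$ be the closed ball of radius $\|a\|$ about $0$ in $\operatorname{span}\{a,b\}$, and let $y_0=a$. Write $x_n=s_na+t_nb$, and let $v_n$ be the $a$-coordinate of $y_n$.

The numbers $s_n$ and $v_n$ are positive and do not depend on $g$. They tend to zero, because $\limsup s_n\le\frac12\limsup s_n$. With $h_{nk}=h_{nk}(1)$, the recursion gives

$$s_n=1-\frac12\sum_{1\le k<n}h_{nk}s_k,\qquad t_n=\frac12\sum_{1\le k<n}h_{nk}g(s_k),$$

$$\mathbb E_nv_{K_{\tau_m}}=1-\frac12\sum_{1\le k\le m}h_{nk}s_k\qquad(n>m).$$

Letting $n\to\infty$ and then $m\to\infty$ in the last identity, we get

$$\frac12\sum_{k\ge1}h_ks_k=1-\beta,\qquad\text{where }\beta=\sum_j\mu_jv_j>0.$$

For $1\le k<n$, put $e_{nk}=\frac12s_k(h_{nk}-h_k)^+$. Then $e_{nk}\to0$ for each $k$. Dominated convergence gives $\sum_ke_{nk}\to\beta$ and

$$t_n=\frac12\sum_{k\ge1}h_kg(s_k)+\sum_ke_{nk}\frac{g(s_k)}{s_k}+o(1).$$

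Only finitely many $s_k$ exceed a given positive number. We can therefore choose $n_i\to\infty$ and intervals $[c_i,c_i']\subset(0,1]$ such that $c'_{i+1}\le c_i/3$ and

$$\sum_{k:\,s_k\in[c_i,c_i']}e_{n_ik}\to\beta .$$

Define $g(s)=(-1)^is/2$ on $[c_i,c_i']$. Interpolate affinely between these intervals, and let $g$ vanish on $(-\infty,0]$ and be constant on $[c_1',\infty)$. Then $g$ is $1$-Lipschitz, and $t_{n_i}=\text{const}+(-1)^i\beta/2+o(1)$. Thus $\{x_n\}$ diverges. □

We turn to the necessity of admissibility. Two equal rows of $A$ merely repeat an evaluation of $T$, and the corresponding columns cannot then be told apart by any mapping. We therefore assume that the rows are distinct. This holds, for instance, if $a_{n,n-1}>0$ for all $n\ge1$.

**Theorem 2.3** *If a Mann matrix has distinct rows and is convergent in Euclidean $\mathbb R^3$, then it is admissible.*

*Proof* Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$, let $C$ be the closed unit ball, and fix $|z|=1$. For $T(s,w)=(0,zw)$ and $y_0=(0,1)$, we have $y_n=(0,h_{n0}(z))$. So column $0$ converges.

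Next, we construct a scalar iteration whose points are all distinct. Let $\mathbb K$ be the countable field generated by the entries of $A$, and put $v_0=1$. Suppose that $v_0,\dots,v_{n-1}\in(0,1]$ are linearly independent over $\mathbb K$. Since the rows are distinct, $s_n=\sum_ka_{nk}v_k$ differs from $s_1,\dots,s_{n-1}$.

Choose $v_n$ so that all slopes between the points $(0,0),(s_1,v_1),\dots,(s_n,v_n)$ lie in $(0,\frac12)$. Inductively, the possible choices form a nonempty open interval. We may thus also take $v_n$ outside the $\mathbb K$-span of its predecessors.

By interpolation, there is a nondecreasing $\frac12$-Lipschitz function $\phi:\mathbb R\to\mathbb R$ with $\phi(0)=0$ and $\phi(s_n)=v_n$. The numbers $s_n$ are positive and distinct. They tend to zero, as in Step 5 above.

We now treat the columns $k\ge1$ by induction, in decreasing order of $s_k$. Fix $k$ and put $\Lambda=\{j\ge1:s_j\ge s_k\}$, which is finite. Choose $\theta,\varepsilon>0$ with

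$$\sup_{j\ge1,\ j\notin\Lambda}s_j<\theta-\varepsilon<\theta<s_k .$$

Let $P$ be the projection onto the half-space $E=\{(s,w):s+\varepsilon\operatorname{Re}w\le\theta\}$. For $0<\eta<1$, put

$$T=T_0\circ\big((1-\eta)I+\eta P\big),\qquad T_0(s,w)=(\phi(s),zw).$$

This mapping is nonexpansive and fixes $0$, so it preserves $C$. Take $y_0=(1,0)$ and write $x_n=(s_n',w_n)$.

Since $P$ does not increase the first coordinate, induction gives $s'_n\le s_n$. As $|w_n|\le1$, we get $x_j\in E$ for $j\notin\Lambda$. For $j\in\Lambda$, we have $x_j\to(s_j,0)\notin E$ as $\eta\to0$. Fix $\eta$ so small that $x_j\notin E$ for all $j\in\Lambda$.

For $j\ge1$, the second coordinate of $y_j$ is then $z(w_j-c_j)$, where $c_j>0$ for $j\in\Lambda$ and $c_j=0$ otherwise. Solving this linear recursion gives

$$w_n=-\sum_{j\in\Lambda}c_jh_{nj}(z),\qquad n>\max\Lambda .$$

The left side converges by hypothesis. The terms with $j\ne k$ converge by the induction hypothesis. Hence $h_{nk}(z)$ converges. □

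The three theorems combine into the classification.

**Corollary 2.4** *Let $A$ be a Mann matrix with distinct rows.*

1. *$A$ is convergent in every smooth Banach space if and only if it is convergent in Euclidean $\mathbb R^3$, and this holds if and only if $A$ is admissible.*
2. *$A$ is convergent in every Banach space if and only if it is convergent both in Euclidean $\mathbb R^3$ and in the plane with the maximum norm. This holds if and only if $A$ is admissible and $hA=h$.*

The convergence statements apply whenever $y_0$ lies in some compact convex invariant set. For a closed convex domain, this covers mappings with relatively compact range, and mappings with a fixed point in finite dimension.

Without compactness, strong convergence is known to fail even for the classical iteration [18, 19]. The next theorem shows that, for general matrices, weak convergence can fail as well. Its proof uses the Gaussian curve of Bauschke and Tung [20].

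**Theorem 2.5** *There is an admissible matrix with $hA=h$ for which (1.1) fails to converge weakly, for some starting point and some firmly nonexpansive self-mapping of the closed unit ball of a Hilbert space.*

*Proof* We work in $L^2(\mathbb R)\times\mathbb R$ and write $s(x)$ for the last coordinate. The functions $v(\theta)=(4/\pi)^{1/4}e^{-2(\cdot-\theta)^2}$ satisfy $\langle v(\theta),v(\theta')\rangle=e^{-(\theta-\theta')^2}$.

First, we construct a polygonal path. Divide each interval $[i,i+1]$, $i\ge0$, into $2^{i+2}$ equal parts. This gives points $0=\theta_0<\theta_1<\cdots$ whose gaps $\delta_j=\theta_{j+1}-\theta_j$ satisfy $\sum\delta_j^2=\frac12$. Put

$$r_0=1,\qquad r_{j+1}=r_je^{-\delta_j^2},\qquad w_j=(r_jv(\theta_j),0).$$

Then $\frac12<r_j\le1$, and

$$\langle w_i,w_{j+1}-w_j\rangle=r_ir_je^{-(\theta_i-\theta_j)^2}\big(e^{2\delta_j(\theta_i-\theta_{j+1})}-1\big).\tag{2.4}$$

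Let $H_j=\{x:\langle x,w_{j+1}-w_j\rangle\ge0\}$. By (2.4), $w_i\in H_j$ for $i>j$, and $P_{H_j}w_j=w_{j+1}$.

For each even integer $t\ge0$, let $a<c<b$ be the indices of the mesh points $t$, $t+1$, $t+2$. Put

$$m_t=\lambda w_a+(1-\lambda)w_b,\qquad\lambda=\tfrac1{200}.$$

For $a\le j<c$, (2.4) gives

$$\langle m_t,w_{j+1}-w_j\rangle\ge2\delta_jr_j\big(\tfrac12(1-\lambda)e^{-4}-\lambda\big)>0.$$

So $m_t\in H_j$ for all $j<c$.

The derivatives of the Gaussian are Hermite polynomials times the Gaussian. Hence a linear combination $\nu_t$ of $v(t),v'(t),v''(t),v'''(t)$ satisfies

$$\langle v(\theta),\nu_t\rangle=(\theta-t-1)(\theta-t-2)^2e^{-(\theta-t)^2}.$$

The norm $L$ of $e_t=(\nu_t,1)$ does not depend on $t$. The half-space $G_t=\{x:\langle x,e_t\rangle\ge0\}$ contains $w_i$ for all $i\ge c$, whereas $\langle m_t,e_t\rangle\le-\frac1{100}$.

Insert each $G_t$ just before $H_c$ in the list $H_0,H_1,\dots$, and call the new list $E_1,E_2,\dots$. The points $p_0=w_0$, $p_i=P_{E_i}p_{i-1}$ run through the $w_j$, pausing at each $G_t$. They satisfy $p_i\in E_1\cap\dots\cap E_i$. Also, $m_t$ lies in every half-space that precedes $G_t$.

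Next, we define the mapping. For positive weights with $\sum\eta_l\le\frac12$, to be chosen below, put

$$V_i=I-\sum_{l\le i}\eta_l(I-P_{E_l}),\qquad V=\lim_iV_i,\qquad T=2V-I.$$

Then $T$ is a convex combination of $I$ and projections fixing $0$. It is therefore firmly nonexpansive and preserves the unit ball. On that ball, $\|V^nx-V_i^nx\|\le n\sum_{l>i}\eta_l$. Moreover,

$$V_i^np_{i-1}=p_i+(1-\eta_i)^n(p_{i-1}-p_i).$$

Suppose that $E_i=G_t$, and put $x^n=V_i^nm_t$. These are iterates of an averaged mapping in a finite-dimensional space, so they converge to a point $x^\infty\in E_1\cap\dots\cap E_i$. We have $x^{n+1}=V_{i-1}x^n+c_ne_t$ with $c_n\ge0$. The mapping $V_{i-1}$ fixes $m_t$ and does not decrease $s$. Hence

$$\|x^\infty-m_t\|\le L\sum c_n\le L\,s(x^\infty).$$

Since $\langle x^\infty-m_t,e_t\rangle\ge\frac1{100}$, we obtain $s(x^\infty)\ge\beta:=1/(100L^2)$.

Put $\varepsilon_i=2^{-i}\beta/10$. Having chosen $\eta_1,\dots,\eta_i$, choose $n_i\ge1$ with $\|V_i^{n_i}p_{i-1}-p_i\|\le\varepsilon_i$. If $E_i=G_t$, require also that $s(V_i^{n_i}m_t)\ge0.9\beta$. Then impose $\sum_{l>i}\eta_l\le\varepsilon_i/n_i$ on the later weights.

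Let $b_n=V^nw_0$ and $N_i=n_1+\dots+n_i$, with $N_0=0$. By nonexpansiveness, $\|b_{N_i}-p_i\|\le\beta/5$. In particular,

$$s(b_{N_i})\le0.2\beta.\tag{2.5}$$

For each $t$, choose $i',i''$ with $p_{i'}=w_a$ and $p_{i''}=w_b$, and put $\tilde m_t=\lambda b_{N_{i'}}+(1-\lambda)b_{N_{i''}}$. Then $\|\tilde m_t-m_t\|\le\beta/5$. For the index $i$ with $E_i=G_t$, it follows that

$$s(V^{n_i}\tilde m_t)\ge0.6\beta.\tag{2.6}$$

Finally, we define the matrix. Let $y_0=w_0$. List $b_0,b_1,\dots$, and insert each block $\tilde m_t,V\tilde m_t,\dots,V^{n_i}\tilde m_t$ just after $b_{N_{i''}}$. Expanding $Vx=\frac12(x+Tx)$ writes this list in the form (1.1), with a Mann matrix $A$. By (2.5) and (2.6), the list does not converge weakly.

It remains to compute the columns of $(I-zA)^{-1}$.

- A column belonging to a block vanishes outside that block.
- In the row of $b_n$, column $0$ equals $z(\frac{1+z}2)^n$, and the column of $b_l$ equals $\frac z2(\frac{1+z}2)^{n-l-1}$ for $n>l$.
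- In the rows of late blocks, these columns equal a power of $\frac{1+z}2$ times a convex combination of two such late values.

So $A$ is admissible. We have $h_0=1$, while $h=\frac12$ at each $b_l$ and $h=0$ on the blocks. The row of $b_n$ in $A$ gives weight $2^{-n}$ to $y_0$ and weight $2^{l-n}$ to $Tb_l$ for $l<n$. Hence $hA=h$. □

## 3 Applications

We first return to the problem treated in [1], now with an arbitrary array of weights. Let $C$ be a compact convex subset of a Hilbert space. Let $\Phi:C\times C\to\mathbb R$ be a monotone bifunction that vanishes on the diagonal, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second. Let $B$ be $\alpha$-inverse-strongly monotone on $C$, let $0<r<2\alpha$, and let $T_r$ be the resolvent of $\Phi$. The mapping $V=T_r(I-rB)$ is averaged, and its fixed point set is

$$EP(\Phi,B)=\{x\in C:\Phi(x,y)+\langle Bx,y-x\rangle\ge0\text{ for all }y\in C\};$$

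see [21].

Let $S_i:C\to C$ be nonexpansive and let $0<\gamma_i\le l<1$. Define $W_n=U_{n,1}$ by

$$U_{n,n+1}=I,\qquad U_{n,k}=\gamma_kS_kU_{n,k+1}+(1-\gamma_k)I .$$

Assume that $\Omega=EP(\Phi,B)\cap\bigcap_iF(S_i)$ is nonempty. Then $W=\lim W_n$ exists and $F(W)=\bigcap_iF(S_i)$ by [22].

**Theorem 3.1** *In this setting, let $A$ be a Mann matrix such that every column of $(I-A)^{-1}$ converges, and define $h$ and $\mu$ as in Definition 1.1.*

1. *If $x_n=\sum_{k<n}a_{nk}y_k$ and $y_n=W_nVx_n$, then $\{x_n\}$ converges to a point of $\Omega$. If $\mu\ne0$, the limit is $P_\Omega(\sum_k\mu_ky_k)$.*
2. *Suppose that $h_k=0$ for all $k\ge1$, and let $f:C\to C$ be a $\kappa$-contraction. For every $x_1\in C$, the sequence*
$$x_n=a_{n0}f(W_{n-1}x_{n-1})+\sum_{1\le k<n}a_{nk}W_kVx_k,\qquad n\ge2,$$
*converges to the point $q$ determined by $q=P_\Omega f(q)$.*

*Proof* The mapping $T=WV$ is a composition of averaged mappings with a common fixed point. Hence $F(T)=\Omega$ and $T^{t+1}x-T^tx\to0$, so the isometry $U$ is the identity. The convergence proofs in Section 2 use admissibility only at the points $z=\chi(U)$, and here the only such point is $z=1$. Since $\|W_nx-Wx\|\le Dl^n$, condition (1.2) holds. This proves (1).

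For (2), we use Suzuki's comparison [23]. Let $\{x_n'\}$ be the sequence in (1) with $y_0=f(q)$. Since $\mu$ is the unit mass at $0$, we have $x'_n\to q$. Put $e_n=\|x_n-x_n'\|$. For $n\ge2$,

$$e_n\le a_{n0}\kappa\|x_{n-1}-q\|+\sum_{1\le k<n}a_{nk}e_k .$$

The last state of the chain before $0$ tends to infinity in probability, because $h_{nk}(1)\to0$ for $k\ge1$. Iterating the inequality therefore gives $\limsup e_n\le\kappa\limsup e_n$. □

Next, we consider moving averages. Their behavior is decided by the mean delay.

**Theorem 3.2** *Let $(p_j)_{j\ge1}$ be a probability vector such that the differences of the elements of its support have greatest common divisor $1$. Put $\bar p=\sum_jjp_j$, and consider*

$$x_n=\sum_{j=1}^{n-1}p_jTx_{n-j}+\Big(\sum_{j\ge n}p_j\Big)y_0 .$$

*If $\bar p<\infty$, this iteration converges for every nonexpansive self-mapping of a compact convex set in any Banach space. If $\bar p=\infty$, it converges for all such mappings in $X$ if and only if $X$ is smooth, and the limit is then $Qy_0$.*

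*Proof* Put $p(s)=\sum_jp_js^j$ and $(1-zp(s))^{-1}=\sum_nu_n(z)s^n$. For $1\le k\le n$,

$$h_{nk}(z)=u_{n-k}(z),\qquad h_{n0}(z)=z\sum_{k=1}^nu_{n-k}(z)a_{k0}.$$

Let $|z|=1$ and $z\ne1$. The assumption on the support implies that $1-zp(s)$ has no zero in $|s|\le1$. By Wiener's lemma, $\sum_n|u_n(z)|<\infty$. So all columns tend to zero.

For $z=1$, we have $h_{n0}(1)=1$, and the renewal theorem [24] gives $u_n(1)\to1/\bar p$. Thus $A$ is admissible, and $\mu_k=0$ for $k\ge1$. Since $\sum_na_{n0}=\bar p$, we get $\mu_0=0$ if $\bar p<\infty$, and $\mu_0=1$ if $\bar p=\infty$. Now apply Theorems 2.1 and 2.2. □

Finally, the classification gives the exact conditions for Halpern's iteration on compact sets.

**Corollary 3.3** *Let $\alpha_n\in[0,1)$ tend to zero. The iteration $x_1=u$, $x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$ converges for all starting points and all nonexpansive self-mappings of compact convex sets in all smooth Banach spaces if and only if $\sum\alpha_n=\infty$ and*

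$$\lim_{n\to\infty}\sum_{k=1}^n\alpha_kz^k\prod_{i=k+1}^n(1-\alpha_i)=0\qquad\text{whenever }|z|=1,\ z\ne1.$$

*Proof* The rows are distinct, and $h_{nk}(z)=z^{n-k}\prod_{i=k}^{n-1}(1-\alpha_i)$ for $1\le k\le n$. These columns converge for all $|z|=1$ exactly when $\sum\alpha_n=\infty$. In that case, the modulus of the displayed sum differs from $|h_{n+1,0}(\bar z)|$ by $o(1)$. Apply Corollary 2.4, recalling from the proof of Lemma 1.2 that a column limit must vanish when $z\ne1$. □
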